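# THE LINK OF LEAST STOCHASTIC COMPLEXITY IN SIMPLE BINOMIAL REGRESSION, AND A TRANSITION AT CAUCHY TAILS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how the Shtarkov sum $S_n$, whose logarithm is the exact penalty of the stochastic complexity criterion, depends on the link in binomial regression. The model has an intercept, unrestricted coefficients and $m$ trials per observation. The covariates are i.i.d. with a bounded, almost everywhere continuous density of bounded support. With one covariate, we prove that $\liminf S_n/(mn\log n)\ge 1/2$ almost surely for every continuous, strictly increasing inverse link. Equality holds exactly when the inverse link is, up to location and scale, Student's $t$ distribution function with two degrees of freedom. For the logistic, probit and complementary log-log links the limits are $0.577$, $0.636$ and $0.648$, whatever the covariate density. With $p\ge3$ parameters and a smooth link with regular tails of index $\nu$, the almost sure order of $S_n$ is $n^{p-1}$, $n^{p-1}(\log n)^{1/2}$ or $n^{p-1+(1-\nu)/2}$, according as $\nu>1$, $\nu=1$ or $\nu<1$.

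**Key words and phrases:** Carlson's inequality, generalized linear models, link function, model selection, Shtarkov sum, stochastic complexity.

## 1. Introduction

Two binomial regression models with the same covariates and different links have the same dimension, so AIC and BIC regard them as equally complex. Qian and Wu (2006) studied model selection under a general link. One of their criteria is the stochastic complexity, in an approximate form based on the Fisher information (Rissanen (1996), Qian and Künsch (1998)). Their sufficient conditions hold for the logistic and probit links and fail for the complementary log-log link, which they read as support for the first two. They also construct an admissible link with Cauchy tails. This suggests a question that we have not seen asked: measured by the exact stochastic complexity, which link is the simplest, and how much more can another link cost?

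In this paper we answer the first part for a model with an intercept and one bounded continuous covariate. Among all continuous, strictly increasing inverse links, the asymptotically simplest is

$$h_*(t)=\frac12\Big(1+\frac{t}{\sqrt{1+t^2}}\Big),$$

a rescaled $t_2$ distribution function. It is unique up to location and scale. For the second part we allow any fixed number of such covariates and consider smooth links with regular tails. The order of the complexity is then free of the link until the tails become as heavy as those of the Cauchy law. Beyond that point even the coefficient of $\log n$ changes.

The exact complexity is the logarithm of the sum introduced by Shtarkov (1987). Rissanen (1996) evaluated it for compact parameter sets, but his formula involves a Fisher information integral that diverges here. For logistic regression, Dowty (2014) bounded the Fisher volume, Jacquet, Shamir and Szpankowski (2021) treated categorical covariates, and Chardon, Pathak and Zhivotovskiy (2026) showed that the sum is at most $(en/p)^p$ for every design with $n\ge p$ binary responses. Drmota, Jacquet, Wu and Szpankowski (2026) located its logarithm at $(p\pm1)\log n$ for logistic-like links with large coefficients.

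The closest work is Drmota, Jacquet and Szpankowski (2026). They take covariates uniform on a ball, and either the probit link or a symmetric log-concave link with exponential tails. For coefficients of norm at most $R=O(n/\log^{4.5}n)$, they find the expected complexity up to $O(\log\log n)$. They also give exact asymptotics for a regularized sum, in which the product $A_0A_2$ of (3) below already appears. The minimization over links and the heavy-tailed regime lie outside these results; in particular, $h_*$ is not log-concave. Our lower bound for one covariate uses neither smoothness nor concavity.

Section 2 defines the model and its complexity. The conditions and theorems are in Section 3, the proofs in Section 4, and further comments in Section 5. In the Appendix we prove the lemmas and check the conditions for particular links.

## 2. Binomial Regression Models and Stochastic Complexity

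Let $Y_1,\ldots,Y_n$ be independent given the covariates, with $Y_i\sim\mathrm{Bin}(m,h(\eta_i))$. Here $m\ge1$ is fixed, $\eta_i=x_i^\top\beta$ and $x_i=(1,z_i^\top)^\top\in\mathbb R^p$. For brevity we call $h$ itself the *link*. It is always a continuous, strictly increasing distribution function on $\mathbb R$.

Write $P_\beta(y)$ for the probability of $y\in\{0,\ldots,m\}^n$, and put

$$S_n(B)=\sum_y\sup_{\beta\in B}P_\beta(y),\qquad S_n=S_n(\mathbb R^p).\tag{1}$$

Then $\log S_n$ is the minimax regret of the model under logarithmic loss. If $S_{n,\alpha}$ is the sum for the submodel $\alpha$, the exact stochastic complexity criterion minimizes

$$-\sup_{\beta\in\alpha}\log P_\beta(Y)+\log S_{n,\alpha}.\tag{2}$$

The sum $S_n$ depends only on the design and the link. It is unchanged by nonsingular affine maps of $z$, and by replacing $h(t)$ with $h(a+bt)$, $b>0$.

Let $v=h(1-h)$ and $\phi=2\arcsin\sqrt h$, so that $\phi$ increases from $0$ to $\pi$. For absolutely continuous $h$, let $\lambda=h'/v$ and $w=\phi'^2=h'^2/v$, and define

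$$A_k=\int t^kw(t)\,dt,\qquad \kappa(h)=\frac1\pi\,(A_0A_2-A_1^2)^{1/2}.\tag{3}$$

We set $\kappa(h)=\infty$ if $h$ is not absolutely continuous or if $A_0+A_2=\infty$.

## 3. Conditions and Main Results

Positive constants $c$ and $C$ may change from line to line and never depend on $n$. We write $a\asymp b$ if $c\le a/b\le C$. The following conditions are used.

(C.1) The $z_i$ are i.i.d. with a density $f$ that is bounded, vanishes outside a bounded set, and is continuous almost everywhere.

(C.2) The link is continuously differentiable with $h'>0$, and for some $\nu>0$ and $q>p$,
$$v(t)\{1+(1+|t|)\lambda(t)\}^q\le C(1+|t|)^{-\nu}\quad\text{for all }t.$$

(C.3) Either $\nu>1$, or $\phi'(t)\ge c|t|^{-1-\nu/2}$ on at least one of the half-lines $t\ge1$ and $t\le-1$.

Condition (C.2) bounds the tails, and (C.3) says that the bound is attained when $\nu\le1$. The logistic, probit, complementary log-log and log-log links satisfy both with any $\nu>1$. The Student $t_\nu$ link satisfies both with its own $\nu$. The link $h_0(t)=\frac12+\pi^{-1}\arctan t+0.1\,t^{-2}\sin^2t$ of Qian and Wu (2006) satisfies both with $\nu=1$.

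**Theorem 1.** *Let $p=2$ and assume* (C.1). *For every link $h$,*

$$\liminf_{n\to\infty}\frac{S_n}{mn\log n}\ge\kappa(h)\quad a.s.\tag{4}$$

*If* (C.2) *holds with $\nu>1$, then $\kappa(h)<\infty$ and $S_n/(mn\log n)\to\kappa(h)$ a.s.*

**Theorem 2.** *Every link has $\kappa(h)\ge1/2$, with equality if and only if $h(t)=h_*(a+bt)$ for some $a$ and some $b>0$. Consequently, if $p=2$ and* (C.1) *holds, the link $h_*$ has $S_n\sim\frac12mn\log n$ a.s., and every link not of this form has $\liminf S_n/(mn\log n)>1/2$ a.s.*

The common links are ranked as follows. The probit value is obtained by numerical integration.

| Link | $\kappa(h)$ |
|---|---|
| Student $t_2$ | $1/2$ |
| Logistic | $1/\sqrt3\approx0.577$ |
| Probit | $\approx0.636$ |
| Complementary log-log, log-log | $\frac{\pi}{6}\{(\log(\Gamma\zeta))''(2)\}^{1/2}\approx0.648$ |
| Cauchy, $h_0$ | $\infty$ |

Thus the preference that Qian and Wu drew from their sufficient conditions has an exact counterpart, although none of the four usual links is optimal. The next theorem explains the last row and covers every dimension.

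**Theorem 3.** *Let $p\ge2$ and assume* (C.1) *to* (C.3). *Almost surely $S_n\asymp\Sigma_n$ for all large $n$, with nonrandom constants, where $\Sigma_n$ has the following order.*

| | $\nu>1$ | $\nu=1$ | $\nu<1$ |
|---|---|---|---|
| $p=2$ | $n\log n$ | $n(\log n)^{3/2}$ | $n^{(3-\nu)/2}$ |
| $p\ge3$ | $n^{p-1}$ | $n^{p-1}(\log n)^{1/2}$ | $n^{p-1+(1-\nu)/2}$ |

The number of ways to split the design by a hyperplane has order $n^{p-1}$ (Cover (1965)). When $\nu<1$, the Shtarkov sum exceeds this number by a power of $n$.

**Theorem 4.** *Assume* (C.1) *to* (C.3), *and let the candidates be the submodels containing the intercept. A candidate of dimension $p_\alpha\ge2$ has*

$$\log S_{n,\alpha}=\Big\{p_\alpha-1+\frac{\max(1-\nu,0)}2\Big\}\log n+O(\log\log n)\quad a.s.$$

*Suppose also that, almost surely, the maximized log-likelihood minus the true log-likelihood is $O(\log\log n)$ for each correct candidate and eventually below $-cn$ for each wrong one. Then* (2) *almost surely selects the simplest correct model for all large $n$.*

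The additional hypothesis is what Qian and Wu (2006, Theorems 2 and 3) establish, under their conditions, for their maximum likelihood estimator.

**Proof.** The proof of Theorem 3 uses only that $f$ is bounded, has bounded support and is bounded below on a cube. Marginal densities inherit these properties, so the expansion follows. The intercept-only model has the classical penalty $\frac12\log n+O(1)$. Hence all penalties are $O(\log n)$, and each added variable costs at least $\{\frac12-o(1)\}\log n$. This excludes both the wrong models and the redundant ones. ∎

## 4. Proof of the Results

We cut the parameter space into cells on which the distributions are hard to tell apart, and then count the cells. With one covariate, each doubling of the slope up to order $n$ contributes equally, and a Gaussian approximation within the cells gives the constant.

After an affine change of $z$, we assume that $\|z\|_1\le1/2$ on the support of $f$ and that $f\ge c$ on a cube $[-s,s]^{p-1}$. The affinity between two parameter values is

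$$\rho(\beta,\beta')=\sum_y\{P_\beta(y)P_{\beta'}(y)\}^{1/2}=\prod_{i=1}^n\cos^m\frac{\phi(\eta_i)-\phi(\eta_i')}2,$$

and $1-\cos^m(a/2)\asymp a^2$ for $|a|\le\pi$. Condition (C.2) gives

$$v(t)\lambda(t)^k\le C(1+|t|)^{-\nu-k},\qquad 0\le k\le q.\tag{5}$$

Define

$$\mu(R)=\int_0^R(1+t)^{-\nu}dt,\qquad \sigma_n(R)=(nR)^{(p-1)/2}\Big\{\frac{n\mu(R)}R\Big\}^{1/2},\qquad \Sigma_n=\int_1^n\sigma_n(R)\frac{dR}R.$$

Direct integration shows that $\Sigma_n$ has the orders listed in Theorem 3.

**Lemma 1.** (a) *$S_n(B)$ is subadditive in $B$ and nondecreasing in $n$. If the observations are split into groups, it is at most the product of the Shtarkov sums of the groups.*

(b) *For every nonzero finite measure $\Pi$, $S_n\ge\Pi(\mathbb R^p)^2\big/\iint\rho\,d\Pi\,d\Pi$.*

(c) *For finitely many finite sets $G_j$,*
$$S_n\ge\sum_jS_n(G_j)-\sum_{j\ne k}\ \sum_{\beta\in G_j,\,\beta'\in G_k}\rho(\beta,\beta').$$

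**Lemma 2.** *Assume* (C.2). *Let $Q$ be the image of a smooth map $\tau\mapsto\beta(\tau)$ on $[0,1]^p$, and let $G$ be the image of an $\omega$-net. Put*
$$b_i(\tau)=\sum_{k\in\{2,q\}}v(\eta_i)\{\lambda(\eta_i)\|\nabla_\tau\eta_i\|\}^k,\qquad Z=\int_{[0,1]^p}\Big\{1+\sum_ib_i(\tau)\Big\}^{q/2}d\tau.$$
*Then $S_n(Q)^{1/q}\le S_n(G)^{1/q}+C\omega^{1-p/q}Z^{1/q}$. In particular, $S_n(Q)\le CZ$. The same holds for any subset of the observations.*

**Lemma 3.** *Let $F=\int\prod_{i=1}^n\{1+g(z_i,u)\}\,\Lambda(du)$, with $g$ bounded and $\Lambda$ finite. Put $B(u)=[E\{1+g(z,u)\}^2]^{(n-1)/2}$. Then*
$$\operatorname{Var}F\le nE\Big\{\int|g(z,u)|B(u)\,\Lambda(du)\Big\}^2.$$

**Lemma 4.** *Assume* (C.1) *and* (C.2). *Almost surely, for all large $n$ and all $R=2^k\in[1,n]$,*
$$S_n(\|\beta\|_\infty\le1)\le Cn^{p/2},\quad S_n(R\le\|\beta\|_\infty\le2R)\le C\sigma_n(R),\quad S_n(\|\beta\|_\infty\ge n)\le C\sigma_n(n).$$

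For the next lemma, write $z=(z^{(1)},\ldots,z^{(p-1)})$ and $\tilde x=(1,z^{(2)},\ldots,z^{(p-1)})^\top$. Let $(R,\theta)$ denote the parameter with linear predictor $R(z^{(1)}-\theta^\top\tilde x)$, where $\theta\in\Theta=\{\|\theta\|_1\le s/4\}$.

**Lemma 5.** *Assume* (C.1) *to* (C.3). *For $\beta=(R,\theta)$ and $\beta'=(R',\theta')$ with $R'\ge R\ge4/s$, put $\Delta=\log(R'/R)$, $\delta=\|\theta-\theta'\|_1$ and $H^2=E\{\phi(x^\top\beta)-\phi(x^\top\beta')\}^2$. Then*
$$RH^2\ge c\{\min(R\delta,R^2\delta^2)+\mu(R)\min(\Delta^2,1)\}.$$

The last two lemmas concern $p=2$. Write the linear predictor as $\pm R(z-\theta)$, and let $r=\log R$. Fix $\varepsilon\in(0,1/4)$ and $K\ge16$. Put $r_0=\varepsilon\log n$ and $r_{j+1}=r_j+K(e^{r_j}/n)^{1/2}$, stopping once $(1-\varepsilon)\log n$ is passed. For each sign, cut the strip $r_j\le r\le r_{j+1}$ into rectangles of width $K(ne^{r_j})^{-1/2}$ in $\theta$. The rectangles that meet $|\theta|\le1$ are called *cells*. Every cell has area $K^2/n$ in the $(\theta,r)$ plane.

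For a cell $Q$ in strip $j$, put $R=e^{r_j}$, $N=n/R\ge n^\varepsilon$ and $\gamma=N^{-1/2}$. With $\theta_Q$ a suitable edge of $Q$ and $t_i=\pm R(z_i-\theta_Q)$, the cell is parametrized by

$$\eta_i(\tau)=e^{\gamma\tau_2}(t_i+\gamma\tau_1),\qquad\tau\in[0,K]^2.$$

Apply Bernstein's inequality to the counts of the $z_i$ in intervals with endpoints in $n^{-1}\mathbb Z$, and use the Borel–Cantelli lemma. This shows that almost surely, uniformly over intervals $I$ and over the choice of centre and slope,

$$\#\{i:t_i\in I\}=N\int_If(\theta_Q\pm t/R)\,dt+O\{(N|I|\log n)^{1/2}+\log n\}.\tag{6}$$

We work on this event. The error in (6) is $o\{N(|I|+\gamma)\}$.

For a positive semidefinite $2\times2$ matrix $M$ and a set $G\subset\mathbb R^2$, let

$$\mathcal W(G;M)=\frac1{2\pi}\int_{\mathbb R^2}\exp\{-\tfrac12\operatorname{dist}(y,M^{1/2}G)^2\}\,dy.$$

This is the Shtarkov integral of a Gaussian shift model with information $M$; see Mourtada (2023) for its geometry. For a finite-dimensional space $\Psi$ of continuous functions with compact support, define $M_\Psi$ by

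$$\tau^\top M_\Psi\tau=\sup_{0\ne\psi\in\Psi}\frac{\{\int\psi(t)(\tau_1+\tau_2t)\,dh(t)\}^2}{\int\psi^2v\,dt}.$$

This follows the variational definition of Fisher information in Huber (1981), and requires no derivative of $h$.

**Lemma 6.** *Let $Q=Q_n$ be cells such that $\theta_Q\to\theta$, a continuity point of $f$.*

(a) *If $f(\theta)>0$, then for every link and every finite $G\subset[0,K]^2$, $\liminf S_n(G)\ge\mathcal W(G;mf(\theta)M_\Psi)$.*

(b) *If* (C.2) *holds with $\nu>1$, then $\limsup S_n(Q)\le\frac12K^2mf(\theta)\kappa(h)+CK$, with $C$ independent of $K$. Moreover, $S_n(Q)\le C_K$ uniformly over all cells for large $n$.*

**Lemma 7.** *For every link, $\sup_\Psi(\det M_\Psi)^{1/2}=\pi\kappa(h)$.*

**Proof of Theorem 1.** We begin with (4). The points having a neighbourhood on which $\inf f>0$ form an open set, which has full probability by (C.1). So there is a finite union $D$ of closed intervals such that $\int_Df\ge1-\varepsilon$ and $f\ge c$ near $D$.

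Use the cells of both signs with $\theta_Q\in D$. Fix $\omega\in(0,1)$, and let $G_Q$ consist of the points of $\omega\mathbb Z^2$ in the square $[\sqrt K,K-\sqrt K]^2$ of local coordinates. Restricting the integral that defines $\mathcal W$ to the image of this square gives

$$\mathcal W(G_Q;mf(\theta)M_\Psi)\ge\frac1{2\pi}e^{-C\omega^2}(K-2\sqrt K)^2\,mf(\theta)(\det M_\Psi)^{1/2}.$$

A sum over cells equals $n/K^2$ times the integral of the corresponding step function of $(\theta,r)$. Rescale $r$ by $\log n$ and apply Lemma 6(a) and Fatou's lemma. Counting both signs, we obtain

$$\liminf\frac{\sum_QS_n(G_Q)}{mn\log n}\ge\frac{(\det M_\Psi)^{1/2}}\pi(1-2\varepsilon)^2e^{-C\omega^2}(1-2K^{-1/2})^2.\tag{7}$$

Next we bound the overlap term in Lemma 1(c). Take grid points $\beta,\beta'$ in different cells, with absolute slopes $R\le R'$. Let $N$, $\gamma$ and $t_i=x_i^\top\beta$ now refer to $\beta$. The predictor of $\beta'$ is $\eta_i'=\pm e^\Delta(t_i+k)$, where $\Delta=\log(R'/R)$, $|k|=R|\theta-\theta'|$, and the plus sign occurs when the two slopes have the same sign. Put $a=\min(\Delta+|k|,1/2)$ in that case, and $a=1/2$ otherwise. Because of the margin left in each cell, $a\ge c\sqrt K\gamma$.

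Let $I=[1,2]$ if $k\ge0$ and $I=[-2,-1]$ if $k<0$. For $t_i\in I$, the difference $\eta_i'-t_i$ has a constant sign and modulus at least $a$. Choosing $\pm$ to be that sign,

$$\sum_{t_i\in I}|\phi(\eta_i')-\phi(t_i)|\ge\int\#\{t_i\in I:\ t\text{ lies between }t_i\text{ and }t_i\pm a\}\,d\phi(t)\ge cNa.$$

The last step holds because, for $t$ in one half of $I$, the integrand counts the $t_i$ in an interval of length $a$; we then use (6) and the strict monotonicity of $\phi$. At most $CN$ of the $t_i$ lie in $I$, so the Cauchy–Schwarz inequality yields

$$\rho(\beta,\beta')\le\exp(-ca^2/\gamma^2).$$

Pairs with $a=1/2$ have $\rho\le\exp(-cn^\varepsilon)$ and are negligible. For the other pairs, $R'\le2R$, so the two grids have comparable meshes. Hence, given $\beta$ and $L\ge1$, at most $CL^2\omega^{-2}$ of these points $\beta'$ have $a\le L\gamma$. Their affinities with $\beta$ therefore sum to at most $C\omega^{-2}e^{-cK}$.

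There are at most $C\omega^{-2}n\log n$ grid points. The overlap is thus at most $C\omega^{-4}e^{-cK}n\log n+o(1)$, with $c$ and $C$ independent of $K$ and $\omega$. Combine this with (7), and let $K\to\infty$, $\omega\to0$ and $\varepsilon\to0$ in that order. Lemma 7 gives (4).

Now assume (C.2) with $\nu>1$. Then $\kappa(h)<\infty$ by (5), and $\sigma_n(R)\le Cn$. By Lemma 4, the parameters with $\|\beta\|_\infty\notin[n^\varepsilon,n^{1-\varepsilon}]$ contribute at most $C(\varepsilon n\log n+n)$.

Consider next the parameters with $|\beta_1|\ge|\beta_2|$ and $R\le|\beta_1|\le2R$. Here $|\eta_i|\ge R/2$ for all $i$. Cut this set into squares, in the coordinates $(\log|\beta_1|,\beta_2/\beta_1)$, with side of order $\min\{1,(nR^{-\nu})^{-1/2}\}$. By (5) and Lemma 2, each square has Shtarkov sum at most $C$. There are at most $C(1+nR^{-\nu})$ squares, so the dyadic $R\in[1,n]$ contribute $O(n)$ in all.

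The remaining parameters are covered by the cells. By Lemma 6(b) and the reverse Fatou lemma,

$$\limsup\frac{S_n}{n\log n}\le C\varepsilon+\frac2{K^2}\int_{-1}^1\Big\{\frac12K^2mf(\theta)\kappa(h)+CK\Big\}d\theta=m\kappa(h)+C\varepsilon+\frac CK.$$

Let $K\to\infty$ and $\varepsilon\to0$. ∎

**Proof of Theorem 2.** We may assume $\kappa(h)<\infty$. Since $\kappa$ is invariant under changes of location and scale, we may arrange that $A_1=0$ and $A_0=A_2=\pi\kappa(h)$. Both $\phi'$ and $(1+t^2)^{-1}$ integrate to $\pi$. Therefore

$$0\le\int(1+t^2)\Big\{\phi'(t)-\frac1{1+t^2}\Big\}^2dt=A_0+A_2-2\pi+\pi=2\pi\Big\{\kappa(h)-\frac12\Big\}.$$

This is the inequality of Carlson (1934), proved in the manner of Hardy (1936). Equality means $\phi(t)=\pi/2+\arctan t$, that is, $h=(1-\cos\phi)/2=h_*$. Since $h_*$ satisfies (C.2) with $\nu=2$, the remaining assertions follow from Theorem 1. ∎

**Proof of Theorem 3.** Summing the bounds of Lemma 4 gives $S_n\le C\Sigma_n$. For the lower bound it suffices to consider $n=2^j$, because $S_n$ is nondecreasing and $\Sigma_{2n}\le C\Sigma_n$.

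Let $\Pi$ be the measure $\sigma_n(R)\,d\theta\,dR/R$ on $\{\theta\in\Theta,\ \sqrt n\le R\le n\}$. Its mass has order $\Sigma_n$, since $\sigma_n$ is nondecreasing. We claim that for each $a>0$,

$$\sup_\beta\int_{R'\ge R}e^{-anH^2}\,\Pi(d\beta')\le C_a.\tag{8}$$

Put $N=n/R\ge1$ and use Lemma 5. Integration over $\theta'$ gives a factor of at most $C(nR)^{-(p-1)/2}$. As $\sigma_n(Re^\Delta)\le e^{p\Delta}\sigma_n(R)$, integration over $\Delta$ gives at most

$$\sigma_n(R)\int_0^{\log N}e^{p\Delta-cN\mu(R)\min(\Delta^2,1)}d\Delta\le C\sigma_n(R)\{N\mu(R)\}^{-1/2}=C(nR)^{(p-1)/2}.$$

This proves (8).

Let $F=\iint_{R\le R'}\rho\,d\Pi\,d\Pi$. By Lemma 1(b), $S_n\ge c\Sigma_n^2/F$. Write $\rho=\prod_i\{1-g(z_i)\}$, where $0\le g\le1$ and $Eg\asymp H^2$. Then (8) gives $EF\le C\Sigma_n$, and Lemma 3 gives

$$\operatorname{Var}F\le nEL(z)^2,\qquad L(z)=\iint_{R\le R'}g(z)e^{-cnH^2}d\Pi\,d\Pi.$$

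Since $H^2e^{-cnH^2}\le Cn^{-1}e^{-cnH^2/2}$, (8) also gives $EL\le C\Sigma_n/n$. To bound $L(z)$ uniformly in $z$, divide the pairs into three classes.

1. If $\delta>n^{-1/4}$, then $nH^2\ge cn^{3/4}$ by Lemma 5. These pairs are negligible.
2. If $\delta\le n^{-1/4}$ and $|z^{(1)}-\theta^\top\tilde x|\ge2n^{-1/4}$, the two predictors have the same sign and modulus at least $n^{1/4}$. Hence $g(z)\le Cn^{-\nu/4}$ by (5).
3. In the remaining pairs, $\beta$ lies in a set of $\Pi$-measure at most $Cn^{-1/4}\Sigma_n$.

Applying (8) to the last two classes shows that $\sup_zL(z)\le Cn^{-c}\Sigma_n$. Thus $\operatorname{Var}F\le Cn^{-c}\Sigma_n^2$. By Chebyshev's inequality and the Borel–Cantelli lemma, $F\le C\Sigma_n$ eventually along $n=2^j$, almost surely. Hence $S_n\ge c\Sigma_n$. ∎

## 5. Discussion

With one covariate, the light-tailed links differ only in the constant term of $\log S_n$. Relative to $h_*$, the logistic, probit and complementary log-log links cost about $0.14$, $0.24$ and $0.26$ nats. The Cauchy link costs $\frac12\log\log n+O(1)$, and a $t_\nu$ link with $\nu<1$ costs a multiple of $\log n$. These statements are asymptotic, and Theorem 1 gives no rate of convergence. They concern only the penalty in (2), and do not say that $h_*$ fits given data better.

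We have not found the constants in Theorem 3 when $p\ge3$ or $\nu\le1$. In particular, we do not know whether $h_*$ remains optimal with several covariates. For $p\ge3$ the dominant parameters have norm of order $n$. Only a bounded number of observations then lie in the steep part of the link, and Lemma 6 does not apply. It is also open whether (4) is an equality for every link with finite $\kappa(h)$.

## Appendix

**Proof of Lemma 1.** Subadditivity and the product bound are immediate. For monotonicity, move the sum over the last response inside the supremum. For (b), the Cauchy–Schwarz inequality gives

$$\Pi(\mathbb R^p)=\sum_y\int P_\beta(y)\,d\Pi\le\sum_y\sup_\beta P_\beta(y)^{1/2}\int P_\beta(y)^{1/2}d\Pi\le S_n^{1/2}\Big(\iint\rho\,d\Pi\,d\Pi\Big)^{1/2}.$$

For (c), nonnegative numbers satisfy $\max_ja_j\ge\sum_ja_j-\sum_{j\ne k}(a_ja_k)^{1/2}$. Take $a_j=\max_{\beta\in G_j}P_\beta(y)$, bound each maximum in the last term by a sum, and sum over $y$. ∎

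**Proof of Lemma 2.** Working with roots of the likelihood is a device of Ibragimov and Has'minskii (1981). Morrey's inequality (Evans (2010)) states that, on the unit cube and for $q>p$,

$$|U(\tau)-U(\tau')|\le C\|\tau-\tau'\|^{1-p/q}\|\nabla U\|_{L^q}.$$

Apply it to $U=P_{\beta(\tau)}(y)^{1/q}$ and take the $\ell^q$ norm over $y$. This gives the assertion with $\int E_\tau\|\nabla_\tau\log P\|^qd\tau$ in place of $Z$.

The score is $\sum_i\{Y_i-mh(\eta_i)\}\lambda(\eta_i)\nabla_\tau\eta_i$, and $E|Y_i-mh(\eta_i)|^k\le Cv(\eta_i)$ for $k\in\{2,q\}$. For independent centred variables, the inequality of Rosenthal (1970) reads

$$E\Big|\sum X_i\Big|^q\le C\Big\{\Big(\sum EX_i^2\Big)^{q/2}+\sum E|X_i|^q\Big\}.$$

It bounds the integral by $CZ$. For the second assertion, take $G$ to be a single point. ∎

**Proof of Lemma 3.** The Efron–Stein inequality gives $\operatorname{Var}F\le\sum_iE(F-F_i)^2$ whenever $F_i$ does not depend on $z_i$ (Boucheron, Lugosi and Massart (2013, Chapter 3)). Let $F_i$ omit the $i$th factor. Condition on $z_i$ and apply Minkowski's integral inequality. ∎

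**Proof of Lemma 4.** By monotonicity it suffices to treat $n=2^j$. For the first bound, apply Lemma 2 to cubes of side of order $n^{-1/2}$.

For the others, write $\beta=e^ru$ with $\|u\|_\infty=1$. If $|u_1|=1$, then $|x^\top u|\ge1/2$. On every other face of the cube, $x^\top u$ has a bounded density. This is so when $u$ is fixed and $z$ is random, and also when $z$ is fixed and $u$ is uniform on the face. Hence, for nonincreasing $\psi\ge0$,

$$E\,\psi(|x^\top u|)\le C\int_0^1\psi,\qquad\operatorname{avg}_u\psi(|x^\top u|)\le C\int_0^1\psi.\tag{9}$$

Let $R^*$ be the least power of two with $R^*\ge n$ and $R^*\ge n\mu(R^*)$. Then $R^*\le n^C$. For dyadic $R\le R^*$, put

$$\bar R=\min(R,n),\qquad d_1=\{R/(n\mu(R))\}^{1/2},\qquad d_2=(n\bar R)^{-1/2},$$

$$g(z,u)=d_1^2(1+R|x^\top u|)^{-\nu}+(\bar R/n)(1+\bar R|x^\top u|)^{-2}.$$

We have $d_1\le C$, with $d_1\ge1$ when $R=R^*$. So $g$ is bounded, and by (9) both $Eg$ and $\operatorname{avg}_ug$ are at most $C/n$.

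For $R<R^*$, cut the shell $R\le e^r\le2R$ into congruent boxes. Their sides have order $d_1$ in $r$ and order $d_2$ in each free coordinate of $u$. Cut the region $e^r\ge R^*$ in the same way, but in $u$ only. In each case the number of boxes is $L_R\asymp d_1^{-1}d_2^{1-p}$. For $R\le n$ this has order $\sigma_n(R)$. For $R\ge n$ it has order $n^{p-1}\{n\mu(R)/R\}^{1/2}$, and these numbers sum over dyadic $R\ge n$ to at most $C\sigma_n(n)$.

We show that every box $Q$ satisfies

$$S_n(Q)\le C\operatorname{avg}_{u\in Q}\exp\Big\{C\sum_ig(z_i,u)\Big\}.\tag{10}$$

When a bounded box is rescaled to the unit cube, $\|\nabla_\tau\eta_i\|\le C(d_1|\eta_i|+Rd_2)$. If $R<n$, then $Rd_2=(R/n)^{1/2}$, and (5) gives $b_i\le Cg(z_i,u)$. Lemma 2 yields (10).

If $R\ge n$, call observation $i$ *near* when $|x_i^\top u|\le1/n$ somewhere on $Q$. A near observation has $g(z_i,u)\ge c$ throughout $Q$. By Lemma 1(a), it can be removed at the cost of a factor $m+1\le e^{Cg(z_i,u)}$. For the other observations there are two cases.

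1. If $R<R^*$, use $Rd_2\le|\eta_i|/(n|x_i^\top u|)$ and $n|x_i^\top u|>1$. Then (5) again gives $b_i\le Cg(z_i,u)$, and Lemma 2 yields (10).
2. If $R=R^*$, then $x_i^\top u$ keeps its sign on $Q$ and varies by at most a constant factor. The Shtarkov sum of this single observation is therefore at most $1+C\sup_Qv(\eta_i)\le1+Cg(z_i,u)$, for every $u$ in the box. Lemma 1(a) yields (10).

Summing (10), the region indexed by $R$ has Shtarkov sum at most $CL_RF_R$, where $F_R=\operatorname{avg}_u\prod_ie^{Cg(z_i,u)}$. Since $e^{Cg}-1\le C'g$, we have $EF_R\le C$. Lemma 3 and the bound on $\operatorname{avg}_ug$ give $\operatorname{Var}F_R\le C/n$. There are $O(\log n)$ values of $R$, and $\sum_jj2^{-j}<\infty$. Hence almost surely all the $F_R$ are bounded by one constant for large $n=2^j$. ∎

**Proof of Lemma 5.** Condition on $\tilde x\in\{1\}\times[-s,s]^{p-2}$, and put $t=x^\top\beta$ and $k=R(\theta-\theta')^\top\tilde x$. Then $|k|\le sR/2$, and

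$$RH^2\ge c\int J(k,\Delta)\,d\tilde x,\qquad J(k,\Delta)=\int_{|t|\le sR/2}\{\phi(t)-\phi(e^\Delta(t+k))\}^2dt.$$

On the half of $[-1,1]$ where $tk\ge0$, the two arguments of $\phi$ differ by at least $\Delta|t|+|k|$. Also $\phi'\ge c$ on $[-2,2]$. If $|k|\ge1$ and $t$ lies between $-k$ and $-k/2$, the arguments have opposite signs and $|t|\ge1/2$. These two observations give

$$J(k,\Delta)\ge c\{\min(|k|,k^2)+\min(\Delta^2,1)\}.\tag{11}$$

Since $\phi$ is monotone with range of length $\pi$, and $A_0<\infty$,

$$\int\{\phi(e^\Delta t)-\phi(e^\Delta(t+k))\}^2dt\le\min(\pi^2|k|,\,A_0e^\Delta k^2)\le CJ(k,\Delta).$$

The last step follows from (11), treating $\Delta\le1$ and $\Delta>1$ separately. The triangle inequality now gives $J(0,\Delta)\le CJ(k,\Delta)$. If $\nu\le1$, (C.3) implies

$$J(0,\Delta)\ge c\min(\Delta^2,1)\int_1^{sR/2}t^{-\nu}dt\ge c\mu(R)\min(\Delta^2,1).$$

If $\nu>1$, then $\mu$ is bounded and (11) is enough. Finally, $|k|\ge cR\delta$ on a set of $\tilde x$ whose measure is bounded below. ∎

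**Proof of Lemma 6.** (a) Let $\psi$ be a vector of functions forming a basis of $\Psi$, and consider

$$T_n=\gamma\sum_i\psi(t_i)\{Y_i-mh(t_i)\}.$$

Its summands are $O(\gamma)$. By (6), its covariance under $\tau$ tends to $mf(\theta)V$, where $V=\int\psi\psi^\top v\,dt$.

To find its mean, write $h(\eta_i(\tau))-h(t_i)$ as an integral against $dh$. For fixed $t$, the indices that contribute are those with $t_i$ between $t^*=e^{-\gamma\tau_2}t-\gamma\tau_1$ and $t$. They contribute with the sign of

$$t-t^*=\gamma(\tau_1+\tau_2t)+O(\gamma^2).$$

Only a bounded range of $t$ matters. Thus (6) and $N\gamma^2=1$ give

$$E_\tau T_n\to mf(\theta)\int\psi(t)(\tau_1+\tau_2t)\,dh(t).$$

By the Lindeberg theorem, $T_n$ converges in law under each $\tau\in G$. The limits form a Gaussian shift model with information $mf(\theta)M_\Psi$. Partition its sample space into polyhedra $D_\tau$, $\tau\in G$, according to the largest density. Then

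$$S_n(G)\ge\sum_{\tau\in G}P_\tau(T_n\in D_\tau)\to\mathcal W(G;mf(\theta)M_\Psi).$$

(b) By (6), a unit interval contains at most $CN$ of the $t_i$. Hence

$$\gamma^2\sum_{|t_i|\ge T}(1+|t_i|)^{-\nu}\le C(1+T)^{1-\nu},\qquad T\ge0.\tag{12}$$

By (5), $b_i\le C_K\gamma^2(1+|t_i|)^{-\nu}$. Lemma 2 therefore gives $S_n(Q)\le C_K$ and, for a finite $\omega$-net $G$,

$$S_n(Q)^{1/q}\le S_n(G)^{1/q}+C_K\omega^{1-2/q}.$$

Also by (5), $|\phi(\eta_i(\tau))-\phi(t_i)|\le C_K\gamma(1+|t_i|)^{-\nu/2}$. Fix the laws of the observations with $|t_i|>T$ at their values for $\tau=0$. By (12), this changes each $P_\tau$ by at most $C_KT^{(1-\nu)/2}$ in Hellinger distance. So it changes $S_n(G)$ by at most $C_K|G|T^{(1-\nu)/2}$.

For the other observations, $v$ is bounded below and, uniformly in $i$,

$$h(\eta_i(\tau))-h(t_i)=\gamma h'(t_i)(\tau_1+\tau_2t_i)+o(\gamma).$$

Let $M=mf(\theta)\int_{-T}^T(1,t)^\top(1,t)\,w(t)\,dt$. Taylor expansion and (6) show that, in the modified model and under $\tau=0$,

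$$\log(P_\tau/P_0)=\tau^\top\xi_n-\tfrac12\tau^\top M\tau+o_P(1),\qquad\xi_n\Rightarrow N(0,M).$$

These likelihood ratios and their limits all have mean one, so the ratios are uniformly integrable. The modified sum $E_0\max_{\tau\in G}P_\tau/P_0$ therefore tends to $\mathcal W(G;M)\le\mathcal W([0,K]^2;M)$. Integrating over the parallel sets of the parallelogram $M^{1/2}[0,K]^2$ gives

$$\mathcal W([0,K]^2;M)=\frac{K^2(\det M)^{1/2}}{2\pi}+\frac{\text{perimeter}}{2\sqrt{2\pi}}+1\le\frac12K^2mf(\theta)\kappa(h)+CK.$$

Let $T\to\infty$ and then $\omega\to0$. ∎

**Proof of Lemma 7.** Let $\mathcal Q(\tau)$ be the supremum in the definition of $M_\Psi$, taken over all continuous $\psi$ of compact support. Let $\Psi_j$ consist of the continuous piecewise linear functions with nodes in $2^{-j}\mathbb Z$ and support in $[-j,j]$. Then $\tau^\top M_{\Psi_j}\tau\uparrow\mathcal Q(\tau)$.

By the Riesz representation theorem, $\mathcal Q(\tau)$ is finite exactly when $(\tau_1+\tau_2t)\,dh=\chi v\,dt$ for some $\chi\in L^2(v\,dt)$. For $\tau\ne0$ this forces $h$ to be absolutely continuous, because $dh$ has no atom. In that case $\mathcal Q(\tau)=\int(\tau_1+\tau_2t)^2w\,dt$.

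It follows that $\{\mathcal Q\le1\}$ has area $1/\kappa(h)$. Indeed, it is an ellipse of this area when $\kappa(h)<\infty$, and otherwise it lies in a line. Since $\mathcal Q>0$ on the unit circle, compactness shows that $M_{\Psi_j}$ is positive definite for large $j$. The ellipses $\{\tau^\top M_{\Psi_j}\tau\le1\}$ have areas $\pi(\det M_{\Psi_j})^{-1/2}$ and decrease to $\{\mathcal Q\le1\}$, so $(\det M_{\Psi_j})^{1/2}\to\pi\kappa(h)$. Every $\Psi$ has $\tau^\top M_\Psi\tau\le\mathcal Q(\tau)$, which gives the reverse bound. ∎

**Checking the conditions for the logistic and probit links.** For the logistic link, $\lambda=1$ and $v\le e^{-|t|}$, so (C.2) holds for all $\nu$ and $q$. Here $w$ is the logistic density, so $A_0=1$, $A_1=0$ and $A_2=\pi^2/3$. For the probit link, $\lambda\le C(1+|t|)$ and $v\le e^{-t^2/2}$, with the same conclusion. Here $A_1=0$, and quadrature gives $A_0\approx1.806$ and $A_2\approx2.207$.

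**Checking the conditions for the complementary log-log and log-log links.** For $h(t)=1-\exp(-e^t)$, we have $\lambda\le1+e^t$ and $v\le\min\{e^t,\exp(-e^t)\}$. So (C.2) holds for all $\nu$ and $q$. Substituting $u=e^t$ gives

$$A_k=\int_0^\infty\frac{u(\log u)^k}{e^u-1}\,du=(\Gamma\zeta)^{(k)}(2),$$

where $\Gamma\zeta$ is the product of the gamma and zeta functions. This yields the tabulated value. The log-log link is the reflection $1-h(-t)$ and has the same $\kappa$.

**Checking the conditions for links with polynomial tails.** If $h'$ is continuous and $h'(t)\asymp(1+|t|)^{-1-\nu}$, then

$$v\asymp(1+|t|)^{-\nu},\qquad\lambda\asymp(1+|t|)^{-1},\qquad\phi'\asymp(1+|t|)^{-1-\nu/2}.$$

So (C.2) and (C.3) hold, and $A_2=\infty$ exactly when $\nu\le1$. This covers the $t_\nu$ links. It covers $h_0$ with $\nu=1$ as well: Qian and Wu (2006) show that $h_0'>0$, and $t^2h_0'(t)=\pi^{-1}+0.1\sin2t+o(1)$ as $|t|\to\infty$.

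## References

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Carlson, F. (1934). Une inégalité. *Ark. Mat. Astr. Fys.* **25B**, 1-5.

Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* **14**, 326-334.

Dowty, J. G. (2014). Volumes of logistic regression models with applications to model selection. arXiv:1408.0881.

Drmota, M., Jacquet, P. and Szpankowski, W. (2026). Sharp minimax regret for general classes with unbounded weights. arXiv:2612.12938.

Drmota, M., Jacquet, P., Wu, C. and Szpankowski, W. (2026). Phase transition of regret for logistic regression with large weights. *Proc. 37th Internat. Conf. on Algorithmic Learning Theory*, PMLR **313**, 1-28.

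Evans, L. C. (2010). *Partial Differential Equations*, 2nd Edition. American Mathematical Society, Providence.

Hardy, G. H. (1936). A note on two inequalities. *J. London Math. Soc.* **11**, 167-170.

Huber, P. J. (1981). *Robust Statistics*. Wiley, New York.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer, New York.

Jacquet, P., Shamir, G. I. and Szpankowski, W. (2021). Precise minimax regret for logistic regression with categorical feature values. *Proc. 32nd Internat. Conf. on Algorithmic Learning Theory*, PMLR **132**.

Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

Qian, G. and Künsch, H. (1998). Some notes on Rissanen's stochastic complexity. *IEEE Trans. Inform. Theory* **44**, 782-786.

Qian, G. and Wu, Y. (2006). Strong limit theorems on model selection in generalized linear regression with binomial responses. *Statist. Sinica* **16**, 1335-1365.

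Rissanen, J. (1996). Fisher information and stochastic complexity. *IEEE Trans. Inform. Theory* **42**, 40-47.

Rosenthal, H. P. (1970). On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables. *Israel J. Math.* **8**, 273-303.

Shtarkov, Yu. M. (1987). Universal sequential coding of single messages. *Probl. Inform. Transm.* **23**, 175-186.
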